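\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\np}{\mathrm{NP}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\score}{\mathrm{score}}

\begin{document}
\title{Robustness of Greedy Approval Rules:\\ One Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of a theorem of Faliszewski, Gawron, and
  Kusek~\cite{fgk22,fgk26}: For GreedyCC, GreedyPAV, and Phragm{\'e}n's
  sequential rule, with ties broken by a given order, it is
  $\np$-complete to decide whether a given number of approval additions
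  (or removals, or swaps) can alter the winning committee. First, we
  observe that the three rules obey a common estimate on candidates'
  scores. Second, we give one reduction from exact cover whose analysis
  needs only this estimate, so that the same instance serves all three
  rules and all three operations. The estimate also gives a quick proof
  of the same authors' result that adding or removing one approval can
  replace the entire committee.
\end{abstract}

\section{Introduction}

We revisit the question of how hard it is to tell whether a few changes
to the ballots can overturn the result of a committee election. The
rules we look at are GreedyCC, GreedyPAV, and Phragm{\'e}n. Each of them
fills the seats one at a time and gives less weight to those voters who
already approve someone elected. GreedyCC aims at a diverse committee,
the other two aim at a proportional one, and all three run in polynomial
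time (see the book of Lackner and Skowron~\cite{ls23}).

Robustness of multiwinner rules was formalized by Bredereck et
al.~\cite{bre17} for ranked ballots and by Gawron and
Faliszewski~\cite{gf19} for approval ballots. Two of their notions are
relevant here:
\begin{enumerate}
\item The robustness level of a rule, which is the largest number of
  committee members that one elementary operation, such as adding an
  approval, can displace.
\item The \textsc{Robustness-Radius} problem, where we get an election
  and a budget, and must decide whether that many operations are enough
  to obtain a different outcome.
\end{enumerate}
Faliszewski, Gawron, and Kusek~\cite{fgk22} proved that, for adding and
for removing approvals, the three rules have the largest possible
robustness level and an $\np$-complete \textsc{Robustness-Radius}
problem. The extended version of their paper~\cite{fgk26} also covers
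swapping approvals. The $\np$-completeness is their main technical
result, and its proof in~\cite{fgk22} takes three reductions, one per
rule. In each of them two special candidates compete for a seat, and the
numbers of voters are calibrated to the rule so that the competition is
decided by whether the earlier picks form an exact cover. For
Phragm{\'e}n this involves comparing six points in time in an election
with $\Theta(n^{13})$ voters, where $3n$ is the size of the universe to
be covered.

\paragraph{Our Contribution.}
We prove the $\np$-completeness theorem, for all three rules and all
three operations, with a single reduction. The election, the committee
size, and the budget depend neither on the rule nor on the operation.
The main change is in how a cover is detected. Instead of balancing two
special candidates against each other, we use one special candidate,
$p$, and give each element of the universe a candidate of its own. An
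uncovered element has priority over $p$, and as soon as any element is
elected, $p$ drops behind everyone else. This needs no exact scores, so
the rules enter the argument only through one crude estimate
(Lemma~\ref{lem:score}). In particular, we compute no purchase times for
Phragm{\'e}n in the constructed election, and we never follow a rule
beyond the moment when it elects $p$. The only hardness result that we
import is that of \textsc{X3C}.

\paragraph{Related Work.}
From Faliszewski et al.~\cite{fgk22} we keep the overall plan: Reduce
from exact cover, leave exactly one candidate out of the committee, and
spend the budget on deciding which sets are elected first. Boehmer et
al.~\cite{boe23} reuse their Phragm{\'e}n construction in the setting of
participatory budgeting.

The closest other proofs concern the irresolute variants of the rules,
which output every committee reachable by some way of breaking ties.
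Janeczko and Faliszewski~\cite{jf23} show that testing whether the
winning committee is unique is $\mathrm{coNP}$-complete. For greedy
Thiele rules they use two competing candidates, with numbers of voters
that depend on the rule's weights, and for Phragm{\'e}n they appeal to
the proof from~\cite{fgk22}. Bullinger et al.~\cite{bul24} build on this
approach to study abstention and obtain, as a by-product, hardness of
deciding whether one added or removed approval can change the set of
winning committees. Both papers cover more rules than we do, and we do
not reprove their results. (For the resolute rules considered here,
every constant budget can be handled by brute force.)

Two more ingredients have precedents. Equalizing approval scores with
single-approval voters, so that shared voters act as conflicts, is a
standard device; see, e.g.,~\cite[Proposition~3.1]{jf23}. Treating
several sequential rules at once, through the fact that they discount
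represented voters, is also the idea behind the concurrence axiom of
Bullinger et al.~\cite{bul24}. Lemma~\ref{lem:score} is a quantitative
statement of the same kind.

\section{Preliminaries}

For a positive integer $t$, we let $[t] = \{1, \ldots, t\}$. Our model
is that of~\cite{fgk22}, extended with swaps.

\subsection{Approval Elections and Multiwinner Rules}

An election $E = (C,V)$ has a set $C$ of candidates and a collection $V$
of voters, where voter $v$ approves the set $A(v) \subseteq C$. The
voters who approve a candidate are his or her \emph{supporters}, and
their number is the candidate's \emph{approval score}. Together with an
election we are given a committee size $k \leq |C|$ and a tie-breaking
order over $C$.

Each of our rules starts with $W = \emptyset$ and, in each of $k$
iterations, adds to $W$ the candidate from $C \setminus W$ with the
highest current score (the earliest one in the tie-breaking order, if
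there are several). The final $W$ is the winning committee. For GreedyCC
and GreedyPAV the score is
\[
  \score(c) = \sum_{v \colon c \in A(v)} \lambda\bigl(|A(v) \cap W|+1\bigr),
\]
where GreedyCC has $\lambda(1) = 1$ and $\lambda(i) = 0$ for $i \geq 2$,
and GreedyPAV has $\lambda(i) = 1/i$.

Phragm{\'e}n is usually described in terms of money. Every voter has an
account that is empty at time $0$ and grows at unit rate. As soon as the
supporters of an unselected candidate own one unit in total, that
candidate is bought and their accounts are emptied. Ties follow the
given order, and candidates without supporters come last. To express
this with scores, let $\ell(v)$ be the latest time at which a candidate
from $A(v)$ was bought, or $0$ if there was no such purchase. If $c$ has
$a$ supporters, then, barring further purchases, at time $\tau$ they own
$a\tau - \sum_{v \colon c \in A(v)} \ell(v)$. Thus, for $a > 0$, they can
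afford $c$ at time $1/\score(c)$, where
\[
  \score(c) = \frac{a}{1 + \sum_{v \colon c \in A(v)} \ell(v)}.
\]
So the next candidate to be selected is indeed the one with the highest
score. (This is the well-known load formulation of the rule~\cite{ls23}.)

In a given iteration, we call voter $v$ \emph{represented} if
$A(v) \cap W \neq \emptyset$. The next lemma is all that we need to know
about the three scores.

\begin{lemma}\label{lem:score}
  Run GreedyCC, GreedyPAV, or Phragm{\'e}n on an election where all
  approval scores are at most $M$, for some $M > 0$. If, in some
  iteration, an unselected candidate $c$ has $a$ supporters and $r$ of
  them are represented, then
  \[
    a - r \;\leq\; \score(c) \;\leq\; \min(a,\; M - r/2).
  \]
  In particular, if $r = 0$ then $\score(c) = a$.
\end{lemma}
\begin{proof}
  Under GreedyCC and GreedyPAV, an unrepresented supporter contributes
  $1$ and a represented one contributes between $0$ and $1/2$. Hence
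  $a - r \leq \score(c) \leq a - r/2$, which suffices.

  For Phragm{\'e}n we may assume that $a > 0$. At time $1/\score(c)$ the
  supporters of $c$ would own one unit in total, and each of the $a-r$
  unrepresented ones would own $1/\score(c)$. This gives the lower
  bound. Nothing is bought before time $1/M$, so $\ell(v) \geq 1/M$ for
  each represented voter $v$, and $\score(c) \leq a/(1+r/M)$. This value
  is at most $a$ and, as $r \leq a \leq M$, it is also at most
  \[
    \frac{M}{1+r/M} = M - \frac{rM}{M+r} \leq M - \frac{r}{2}. \qedhere
  \]
\end{proof}

\subsection{Robustness of Multiwinner Voting Rules}

An \textsc{Add} operation inserts one candidate into one approval set, a
\textsc{Remove} operation deletes one candidate from one approval set,
and a \textsc{Swap} operation replaces one member of an approval set
with a non-member. Given an operation type \textsc{Op} and committee
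size $k$, a rule is \emph{$k$-\textsc{Op}-robust} if there is an
election where one operation of this type leads to a winning committee
disjoint from the original one.

\begin{definition}
  Let $\calR$ be one of our rules and let \textsc{Op} be an operation
  type. An instance of $\calR$-\textsc{Op}-\textsc{Robustness-Radius}
  consists of an election with a tie-breaking order, a committee size
  $k$, and an integer budget $B \geq 0$. It is a yes-instance if some
  sequence of at most $B$ operations of type \textsc{Op} changes the
  committee that $\calR$ outputs.
\end{definition}

\section{Robustness Level}

As a first use of Lemma~\ref{lem:score}, we recover the robustness
levels established in~\cite{fgk22}. The grid of voters below is taken
from~\cite[Section~3]{fgk26}; the lemma only lets us check the three
rules together.

\begin{theorem}[\cite{fgk22}]
  For every committee size $k$, each of GreedyCC, GreedyPAV, and
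  Phragm{\'e}n is $k$-\textsc{Add}-robust and
  $k$-\textsc{Remove}-robust.
\end{theorem}
\begin{proof}
  Let $X = \{x_1, \ldots, x_k\}$ and $Y = \{y_1, \ldots, y_k\}$.
  Election $E$ has candidate set $X \cup Y$ and, for all $i,j \in [k]$,
  a voter $v_{i,j}$ approving $x_i$ and $y_j$. The tie-breaking order
  begins with $x_1$, followed by $y_1$. Election $E'$ is the same,
  except that $v_{1,1}$ does not approve $x_1$. We apply
  Lemma~\ref{lem:score} with $M = k$.

  In $E$, the first pick is $x_1$. From then on, each $y_j$ has a
  represented supporter and score below $k$. As long as
  $W \subseteq X$, the unselected members of $X$ have score $k$, so $X$
  wins. In $E'$, candidate $x_1$ never has score above $k-1$, so the
  first pick is $y_1$. From then on, each $x_i$ with $i \geq 2$ has a
  represented supporter, and $Y$ wins by the same argument. One removal
  turns $E$ into $E'$, and one addition turns $E'$ into $E$.
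\end{proof}

\section{Robustness Radius: Complexity Results}

We now turn to the main theorem. We reduce from the following classic
$\np$-complete problem~\cite{gj79}.

\begin{definition}
  In \textsc{X3C} we get a set $U$ of $3n$ elements, $n \geq 1$, and a
  family $\calS$ of its three-element subsets. The question is whether
  $\calS$ contains an exact cover of $U$, i.e., $n$ pairwise disjoint
  sets with union $U$.
\end{definition}

The idea of the reduction is as follows. The candidates are the sets
from $\calS$, all the singletons, and~$p$. The rule begins by electing
pairwise disjoint sets, and a few operations suffice to dictate which
ones. If it covers $U$ without using a singleton, then $p$ is next.
Otherwise $p$ is the one candidate left out.

\begin{theorem}[\cite{fgk22,fgk26}]\label{thm:main}
  Let $\calR$ be GreedyCC, GreedyPAV, or Phragm{\'e}n, with ties broken
  by a given order, and let \textsc{Op} be \textsc{Add},
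  \textsc{Remove}, or \textsc{Swap}. Then
  $\calR$-\textsc{Op}-\textsc{Robustness-Radius} is $\np$-complete.
\end{theorem}
\begin{proof}
  For membership in $\np$, we guess the modified election, check vote by
  vote that it is reachable within the budget, and run the rule on both
  elections.

  For hardness, take an \textsc{X3C} instance $(U,\calS)$ and let
  $\calF = \calS \cup \{\{u\} \mid u \in U\}$. We set $k = B = |\calF|$
  and $N = 100B|U|$. Election $E$ has candidate set $\calF \cup \{p\}$,
  a tie-breaking order that begins with a singleton, and three groups of
  voters:
  \begin{enumerate}
  \item For each $u \in U$, we have $15B$ voters approving all members
    of $\calF$ that contain $u$.
  \item For each $u \in U$, we have $100B$ voters approving $\{u\}$ and
    $p$.
  \item For each $c \in \calF$, we have as many \emph{private} voters,
    approving only $c$, as it takes to bring the approval score of $c$
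    to $N+3B$.
  \end{enumerate}
  The approval score of $p$ is $N$. Every member of $\calF$ has a
  private voter, since the first two groups give it at most $115B < N$
  approvals. There are $O(k^3)$ voters, and $E$ can be built in
  polynomial time.

  \medskip\noindent\emph{When is $p$ selected?}
  Let $E'$ be any election that differs from $E$ in at most $B$ votes
  (possibly $E$ itself). Consider an iteration of $\calR$ on $E'$ such
  that the set $W$ of earlier picks does not contain $p$. We call a set
  in $\calF \setminus W$ \emph{free} if it is disjoint from all members
  of $W$, and \emph{blocked} otherwise.

  For a candidate $c \notin W$, let $a$ be the number of supporters of
  $c$ and let $r$ be the number of those who approve a member of $W$,
  both counted in the original election $E$. Counting in $E'$ instead
  changes each of $a$, $r$, and $a-r$ by at most $B$. So
  Lemma~\ref{lem:score}, applied to $E'$ with $M = N+4B$, gives
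  \begin{equation}\label{eq:bounds}
    a - r - B \;\leq\; \score(c) \;\leq\;
    \min\Bigl(a + B,\; N + 4B - \frac{r-B}{2}\Bigr).
  \end{equation}
  For $c \in \calF \setminus W$, the value of $r$ is $15B$ times the
  number of elements of $c$ covered by $W$. For $p$, it is $100B$ times
  the number of singletons in $W$. Substituting into~\eqref{eq:bounds},
  we get four disjoint ranges of scores, listed from the highest to the
  lowest:
  \begin{center}
    \begin{tabular}{llll}
      \toprule
      candidate & $a$ & $r$ & score in $E'$\\
      \midrule
      a free set & $N+3B$ & $0$ & at least $N+2B$\\
      $p$, if $W$ has no singleton & $N$ & $0$ & from $N-B$ to $N+B$\\
      a blocked set & $N+3B$ & from $15B$ to $45B$ & from $N-43B$ to $N-3B$\\
      $p$, if $W$ has a singleton & $N$ & at least $100B$ & at most $N-45B$\\
      \bottomrule
    \end{tabular}
  \end{center}
  As $|W| < k = |\calF|$, some member of $\calF$ is still unselected.
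  Hence:
  \begin{equation}\label{eq:key}
    \text{$p$ is selected in this iteration if and only if $W$ has no
      singleton and no set is free.}
  \end{equation}
  In $E$ itself, all members of $\calF$ tie for the highest score in the
  first iteration, so a singleton is selected first. By~\eqref{eq:key},
  the winning committee of $E$ is $\calF$. It remains to show that at
  most $B$ operations can get $p$ selected if and only if there is an
  exact cover.

  \medskip\noindent\emph{From a changed committee to a cover.}
  Suppose that $p$ is selected after at most $B$ operations, and let
  $\calT$ consist of the candidates selected before $p$.
  By~\eqref{eq:key}, when $p$ is selected all the singletons are
  unselected and blocked, so $\calT \subseteq \calS$ and $\calT$ covers
  $U$. In each earlier iteration $W$ had no singleton, so $p$ outscored
  all the blocked sets. Thus each member of $\calT$ was free when it was
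  selected, and the cover is exact.

  \medskip\noindent\emph{From a cover to a changed committee.}
  Let $\calT \subseteq \calS$ be an exact cover. For \textsc{Add} and
  \textsc{Swap}, for each $S \in \calT$ we pick an element $u \in S$ and
  make one private voter of $\{u\}$ approve $S$, respectively in
  addition to or instead of $\{u\}$. For \textsc{Remove}, we delete one
  private approval of each member of $\calF \setminus \calT$. In each
  case we use at most $k \leq B$ operations. Afterward, no two members
  of $\calT$ share a supporter, and each of them has a higher approval
  score than every candidate outside $\calT$. So, by
  Lemma~\ref{lem:score}, the first $n$ iterations select $\calT$. At
  that point $W$ has no singleton and no set is free, and
  by~\eqref{eq:key} candidate $p$ is selected in iteration $n+1 \leq k$.
\end{proof}

The proof uses the value of $B$ only through the inequality $B \geq k$
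and the size of the election. Further, the passage from a changed
committee to a cover uses only the fact that at most $B$ votes were
modified. Thus, running the same construction with $B = k^d$ gives the
following.

\begin{corollary}
  Fix a positive integer $d$, and let $\calR$ and \textsc{Op} be as in
  Theorem~\ref{thm:main}. Given an election with a tie-breaking order
  and a committee size $k$, it is $\np$-hard to distinguish the case
  where at most $k$ operations of type \textsc{Op} can change the
  winning committee from the case where no modification of at most $k^d$
  votes changes it.
\end{corollary}

\section{Summary}

We have reproved the result of Faliszewski, Gawron, and
Kusek~\cite{fgk22,fgk26} that \textsc{Robustness-Radius} is
$\np$-complete for the resolute GreedyCC, GreedyPAV, and Phragm{\'e}n
rules, under adding, removing, and swapping approvals. One election and
one table of score ranges cover all nine cases. The hardness argument
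applies unchanged to every rule that repeatedly selects a candidate with
the highest score, breaks ties by a given order, and satisfies the
bounds of Lemma~\ref{lem:score}.

\end{document}
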